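# A short convergence proof for the projected semismooth Newton method for calibrating least squares covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the projected semismooth Newton method of Li and Li. Their hypotheses are bounded, uniformly positive definite scalings and a limit point satisfying constraint nondegeneracy and strict complementarity. Under these hypotheses the whole sequence converges. The rate is quadratic if the diagonal scaling of the active variables has entries at most one, as in their test problems, or if these variables follow Bertsekas' original rule. An example shows that without some such restriction the rate can be merely linear, so the published statement needs a correction. The proof rests on one matrix identity and one scalar contraction.

**Keywords:** Active set; Constraint nondegeneracy; Quadratic convergence; Semismooth Newton method

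## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product. Given $G,A_1,\dots,A_{p+q}\in\mathcal S^n$ and $b\in\mathbb R^{p+q}$, the least squares calibration problem is

$$
\begin{aligned}
\min_{X\in\mathcal S^n}\quad&\tfrac12\|X-G\|^2\\
\text{s.t.}\quad&\langle A_i,X\rangle=b_i,\quad i\in\mathcal P=\{1,\dots,p\},\\
&\langle A_i,X\rangle\ge b_i,\quad i\in\mathcal Q=\{p+1,\dots,p+q\},\\
&X\succeq0.
\end{aligned}\tag{1}
$$

Write $\mathcal A(X)=(\langle A_i,X\rangle)_i$ and $\mathcal A^*y=\sum_i y_iA_i$, and let $\Pi$ be the projection onto the positive semidefinite cone. The dual of (1) is [4,11]

$$
\min\ \theta(y):=\tfrac12\|\Pi(G+\mathcal A^*y)\|^2-b^Ty\qquad\text{s.t.}\quad y_{\mathcal Q}\ge0.\tag{2}
$$

As for any closed convex cone, $\Pi$ is nonexpansive and is the gradient of $\frac12\|\Pi(\cdot)\|^2$. Hence

$$
g(y):=\nabla\theta(y)=\mathcal A\,\Pi(G+\mathcal A^*y)-b\tag{3}
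$$

is Lipschitz continuous with constant $L=\|\mathcal A\|^2$.

Qi and Sun [12] solved the dual of the nearest correlation matrix problem, where $\mathcal Q=\emptyset$, by a quadratically convergent semismooth Newton method. For inequality constraints, Boyd and Xiao [4] used projected gradients, and Gao and Sun [9] used smoothing. Li and Li [10] combined the method of [12] with Bertsekas' projected Newton method [2]. Their main result [10, Theorem 3.3] asserts quadratic convergence under constraint nondegeneracy and strict complementarity.

Their proof is a reduction to several other results. It adapts the global analysis of [2] and passes to an unconstrained problem by finite identification of the active set. It obtains positive definiteness from the theory of nondegeneracy and generalized Jacobians [5,17]. It then applies the semismooth Newton theorem [12,13], which needs the strong semismoothness of $\Pi$ [15]. A full proof along these lines must also show that the whole sequence converges and that the line search accepts unit steps, for which the usual tool is Facchinei's theorem [8]. Recent analyses of related methods [14,16] likewise establish identification and then study the reduced Newton method.

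We replace this chain with two direct arguments.

* Differentiating $\Pi(Y)\Pi(-Y)=0$ gives a linear identity satisfied by every generalized Jacobian of $\Pi$. It leads to both the semismoothness estimate and positive definiteness. No block description of the generalized Jacobian at a singular matrix is needed.
* Near the solution $y^*$, the unit step is accepted and contracts the quantity $g(y^*)^T(y-y^*)+\|y-y^*\|^2$, whether or not the active variables have reached zero. Convergence of the whole sequence, identification and the rate all follow from this calculation.

None of the results in the chain is invoked. We use only linear algebra, calculus, the facts about $\Pi$ stated above, and the closedness of the graph of Clarke's Jacobian.

The calculation also shows that **[10, Theorem 3.3] is false without a qualification**. Its proof treats the active variables as fixed once their indices have been identified. However, the update in [10] then multiplies such a variable by $\max\{0,1-1/z_i\}$, where $z_i$ is a diagonal scaling entry, and this factor is positive when $z_i>1$. Under exactly the hypotheses of [10], we prove convergence and an error estimate that is quadratic once the active variables vanish. They do vanish if the $z_i$ are at most one, or if Bertsekas' update is used with any admissible scaling.

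Several ingredients are borrowed. The proof of Theorem 3.1 is Bertsekas' argument, adapted to the present update. Linearizing matrix complementarity is standard in interior point methods [1], and Sun and Sun [15] study $\Pi$ through the closely related equation $|Y|^2=Y^2$. The eigenvector relation in Lemma 2.2 is the one underlying the Davis–Kahan bounds [7]. Testing the unit step by a second order expansion is the idea of [8].

Section 2 states the method and proves the required properties of $\Pi$. Section 3 contains the convergence analysis, and Section 4 the counterexample.

*Notation.* We write $t^+=\max\{t,0\}$. The vector $[y]^+$ is obtained from $y$ by replacing $y_i$ with $y_i^+$ for $i\in\mathcal Q$. Index sets used as subscripts denote subvectors and submatrices, and $\mathrm{Id}$ is the identity matrix.

## 2. The projected semismooth Newton method

Fix a diagonal matrix $M\succ0$ and put $\omega(y)=\|y-[y-Mg(y)]^+\|$. A feasible point $y^*$ of (2) is *stationary* if $\omega(y^*)=0$, that is, if

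$$
g_{\mathcal P}(y^*)=0,\qquad g_i(y^*)\ge0,\quad y_i^*g_i(y^*)=0\quad(i\in\mathcal Q).
$$

Then $X^*=\Pi(G+\mathcal A^*y^*)$ solves (1). Define

$$
I(y^*)=\{i\in\mathcal Q: y_i^*=0\},\qquad J^*=\{i:\langle A_i,X^*\rangle=b_i\}=\{i:g_i(y^*)=0\}.
$$

*Strict complementarity* means that $g_i(y^*)>0$ for all $i\in I(y^*)$. It places no restriction on the rank of $G+\mathcal A^*y^*$.

Let $N$ be the orthogonal projector onto $\ker X^*$. The tangent cone to the semidefinite cone at $X^*$ has lineality space $\{B\in\mathcal S^n:NBN=0\}$. *Constraint nondegeneracy* [3] at $X^*$ is therefore the condition

$$
\{\mathcal A(B)_{J^*}:B\in\mathcal S^n,\ NBN=0\}=\mathbb R^{J^*}.\tag{4}
$$

Clarke's Jacobian $\partial\Pi(Y)$ is the convex hull of all limits of derivatives $\Pi'(Y_j)$ with $Y_j\to Y$. Its graph is closed [6, Proposition 2.6.2]. Set

$$
\hat\partial^2\theta(y)=\{\mathcal AW\mathcal A^*:W\in\partial\Pi(G+\mathcal A^*y)\}.
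$$

**Algorithm 2.1.**

**Step 0.** Choose a feasible $y^0$ and parameters $\rho,\eta\in(0,1)$, $\sigma\in(0,\frac12)$, $\epsilon>0$. Set $k=0$.

**Step 1.** Write $y=y^k$ and $g=g(y)$. Put $\epsilon_k=\min\{\epsilon,\omega(y)\}$ and

$$
I=I_k=\{i\in\mathcal Q:y_i\le\epsilon_k,\ g_i>0\},\qquad F=(\mathcal P\cup\mathcal Q)\setminus I.
$$

**Step 2.** Define $h=h^k$ by $h_I=\min\{y_I,g_I\}$ and $h_F=g_F$. Stop if $h=0$.

**Step 3.** Choose $Z_k=\operatorname{Diag}(z_i)_{i\in I}\succ0$ and a vector $r$ whose entries $r_i$, $i\in I$, lie in the closed interval with endpoints $y_i$ and $g_i$. Set

$$
d_I=-Z_k^{-1}r.\tag{5}
$$

If $g_F=0$, set $d_F=0$. Otherwise take $V\in\hat\partial^2\theta(y)$, $\eta_k=\min\{\eta,\|g_F\|\}$ and $0<\delta_k\le\|g_F\|^2$. Solve

$$
(V_{FF}+\delta_k\mathrm{Id})d_F=-g_F,\tag{6}
$$

either exactly or accurately enough to pass the first of the tests

$$
\|g_F+V_{FF}d_F\|\le\eta_k\|g_F\|,\qquad g_F^Td_F\le-\eta_k\|d_F\|^2.\tag{7}
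$$

If a test fails, replace $d_F$ by $-B_k^{-1}g_F$ for some $B_k\succ0$.

**Step 4.** Put $y(\alpha)=[y+\alpha d]^+$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$
\theta(y)-\theta(y(\alpha))\ge\sigma\Delta(\alpha),\qquad \Delta(\alpha):=-\alpha g_F^Td_F+g_I^T(y-y(\alpha))_I.\tag{8}
$$

**Step 5.** Set $y^{k+1}=y(\alpha_k)$, increase $k$ by one and return to Step 1.

**Remark 1.** Li and Li take $r=y_I$, while Bertsekas' rule is $r=g_I$. The choice $r=h_I$ is also covered. The exact formulas for $\eta_k$ and $\delta_k$ are immaterial. We use only that $\eta_k=O(\|y^k-y^*\|)$ and $\delta_k/\eta_k\to0$ as $y^k$ approaches the solution $y^*$.

**Remark 2.** Comparing components gives $\omega(y^k)\le\max\{1,\|M\|\}\|h^k\|$. Conversely, $h^k=0$ at a stationary point. Thus the algorithm stops exactly at stationary points. We have set the stopping tolerance to zero, and we assume from now on that the algorithm does not stop.

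The following lemma contains everything we need about $\Pi$. Part (ii) is the strong semismoothness estimate of [15], which we prove directly.

**Lemma 2.2.** *Fix $Y^*\in\mathcal S^n$. For $Y\in\mathcal S^n$ write $X=\Pi(Y)$, $S=\Pi(-Y)=X-Y$ and $H=Y-Y^*$, and define $X^*,S^*$ from $Y^*$ in the same way. There is a constant $\kappa$ such that, for all $Y$ and all $W\in\partial\Pi(Y)$:*

*(i) $W$ is self-adjoint with eigenvalues in $[0,1]$, and*

$$
X\,W(K)+W(K)\,S=XK\qquad\text{for all }K\in\mathcal S^n;\tag{9}
$$

*(ii) $\|X-X^*-W(H)\|\le\kappa\|H\|^2$;*

*(iii) $\big|\,\|X\|^2-\|X^*\|^2-\langle X+X^*,H\rangle\,\big|\le\kappa\|H\|^3$.*

**Proof.** Let $\gamma>0$ be a lower bound for the moduli of the nonzero eigenvalues of $Y^*$. We show that $\kappa=4n/\gamma$ works.

The map $\Pi(Y)=\frac12(Y+(Y^2)^{1/2})$ is smooth at nonsingular $Y$. It is not differentiable at singular $Y$, since $Yv=0$ gives $\Pi(Y+tvv^T)=\Pi(Y)+t^+vv^T$. All three assertions are preserved by limits in $(Y,W)$ and by convex combinations in $W$. We may therefore assume that $Y$ is nonsingular and $W=\Pi'(Y)$. After an orthogonal change of basis, $Y=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$.

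(i) Differentiating $\Pi(Y)(\Pi(Y)-Y)=0$ in the direction $K$ gives (9). Adding (9) to its transpose gives

$$
W(K)_{ij}=\Omega_{ij}K_{ij},\qquad \Omega_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\in[0,1].
$$

This proves (i) and shows that $W(Y)=X$.

(ii) Put $R=X-X^*-W(H)=W(Y^*)-X^*$. It suffices to prove $|R_{ij}|\le4\|H\|^2/\gamma$. By (9) and $XS=X^*S^*=0$,

$$
XR+RS=X(S-S^*)+(X-X^*)S=(X-X^*)(S-S^*).
$$

The right side has norm at most $\|H\|^2$. Adding the transpose gives $(|\lambda_i|+|\lambda_j|)|R_{ij}|\le2\|H\|^2$, which settles the case $|\lambda_i|+|\lambda_j|\ge\gamma/2$.

In the other case, write $Y^*=\sum_l\mu_lv_lv_l^T$ with orthonormal $v_l$ and $|\mu_l|\ge\gamma$. Then $(Hv_l)_i=(\lambda_i-\mu_l)(v_l)_i$ and $|\lambda_i-\mu_l|\ge|\mu_l|/2$, and likewise for $j$. Hence

$$
|R_{ij}|=\Big|\sum_l(\Omega_{ij}\mu_l-\mu_l^+)(v_l)_i(v_l)_j\Big|\le\sum_l|\mu_l|\,\frac{4\|Hv_l\|^2}{\mu_l^2}\le\frac4\gamma\|H\|^2.
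$$

(iii) The function $\psi(t)=\langle\Pi(Y^*+tH)-X^*,H\rangle$ is Lipschitz continuous. The matrix $Y^*+tH$ is nonsingular at $t=1$, hence at all but finitely many $t$. At these $t$, part (ii) gives $|\psi(t)-t\psi'(t)|\le\kappa t^2\|H\|^3$. The claim follows by integration by parts:

$$
\int_0^1(\psi-t\psi')\,dt=2\int_0^1\psi\,dt-\psi(1)=\|X\|^2-\|X^*\|^2-\langle X+X^*,H\rangle.\qquad\square
$$

Now fix $y^*$, put $e=y-y^*$, and apply the lemma with $Y^*=G+\mathcal A^*y^*$ and $H=\mathcal A^*e$. Every $V\in\hat\partial^2\theta(y)$ satisfies $0\preceq V\preceq L\,\mathrm{Id}$ and, uniformly in $V$,

$$
g(y)=g(y^*)+Ve+O(\|e\|^2).\tag{10}
$$

Part (iii) gives $\theta(y)-\theta(y^*)=\frac12(g(y)+g(y^*))^Te+O(\|e\|^3)$. With (10), this becomes

$$
\theta(y)=\theta(y^*)+g(y^*)^Te+\tfrac12e^TVe+O(\|e\|^3).\tag{11}
$$

## 3. Convergence analysis

We first show that limit points are stationary and then study the iteration near one. As in [10], write

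$$
\begin{pmatrix}d_I\\ d_F\end{pmatrix}=-D_k\begin{pmatrix}r\\ g_F\end{pmatrix},
$$

where $D_k$ is symmetric and block diagonal with first block $Z_k^{-1}$. The following is the standing assumption of [10].

**Assumption 1.** There are $\xi_1,\xi_2>0$ such that $\xi_1\mathrm{Id}\preceq D_k\preceq\xi_2\mathrm{Id}$ for all $k$.

Put $\xi=\min\{\xi_1,1\}$. For $i\in I_k$, each of $y_i$, $g_i$, $r_i$ is at least $h_i\ge0$. So for $0<\alpha\le1$,

$$
y_i-y_i(\alpha)=\min\{y_i,\alpha r_i/z_i\}\ge\alpha\xi h_i\qquad(i\in I_k).\tag{12}
$$

Together with $-g_F^Td_F\ge\xi\|g_F\|^2$, this gives

$$
\Delta(\alpha)\ge\alpha\xi\|h\|^2.\tag{13}
$$

**Theorem 3.1.** *Under Assumption 1, the line search terminates, and all limit points of $\{y^k\}$ are stationary.*

**Proof.** Let $\bar y$ be feasible and not stationary. By continuity of $\omega$, Remark 2 and Assumption 1, there is $a\in(0,1]$ such that every iterate $y=y^k$ near $\bar y$ has $\epsilon_k\ge a$, $\|h\|\ge a$ and $\|d\|\le1/a$.

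Let $0<\alpha\le a^2$. If the projection raises a coordinate $i\in F$ of $y+\alpha d$, then $y_i<\alpha|d_i|\le\epsilon_k$, and so $g_i\le0$. Thus $g_i(y_i(\alpha)-y_i)\le\alpha g_id_i$ for all $i\in F$, whence $g^T(y-y(\alpha))\ge\Delta(\alpha)$. The Lipschitz continuity of $g$ and (13) now give

$$
\theta(y)-\theta(y(\alpha))\ge\Delta(\alpha)-\frac{L\alpha^2}{2a^2}\ge\Big(1-\frac{L\alpha}{2\xi a^4}\Big)\Delta(\alpha).
$$

Hence (8) holds for all $\alpha\le\bar\alpha$, where $\bar\alpha\in(0,a^2]$ is the same for all iterates near $\bar y$. Taking $\bar y=y^k$ shows that the line search terminates.

Moreover, every iteration that starts near $\bar y$ lowers $\theta$ by at least $\sigma\rho\bar\alpha\xi a^2$. If $\bar y$ were a limit point, this would happen infinitely often, although the nonincreasing sequence $\theta(y^k)$ would converge to $\theta(\bar y)$. This is impossible. $\square$

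The next lemma is known in closely related forms [5,10,17]. Identity (9) reduces its proof to a few lines.

**Lemma 3.2.** *Let $y^*$ be stationary and let (4) hold. Then there is $c>0$ such that $V_{J^*J^*}\succeq c\,\mathrm{Id}$ for all $y$ near $y^*$ and all $V\in\hat\partial^2\theta(y)$.*

**Proof.** Suppose not. Since $\partial\Pi$ is bounded and has a closed graph, there are $W\in\partial\Pi(G+\mathcal A^*y^*)$ and a unit vector $w$ supported on $J^*$ such that $K=\mathcal A^*w$ satisfies $\langle K,W(K)\rangle=0$. As $W$ is positive semidefinite, $W(K)=0$. Then (9) gives $X^*K=0$, so $K=NKN$. By (4), some $B\in\mathcal S^n$ satisfies $NBN=0$ and $\mathcal A(B)_{J^*}=w_{J^*}$. This yields the contradiction

$$
1=w^T\mathcal A(B)=\langle K,B\rangle=\langle K,NBN\rangle=0.\qquad\square
$$

**Theorem 3.3.** *Let Assumption 1 hold, and let $y^*$ be a limit point of $\{y^k\}$. Assume strict complementarity at $y^*$ and constraint nondegeneracy at $X^*=\Pi(G+\mathcal A^*y^*)$. Put $I=I(y^*)$.*

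*Then $y^k\to y^*$, at least R-linearly. There is a constant $C$ such that, for all large $k$, we have $I_k=I$, $\alpha_k=1$ and*

$$
\|y^{k+1}-y^*\|\le C\big(\|y^k-y^*\|^2+\|y^k_I\|\big).\tag{14}
$$

*In particular, the convergence is Q-quadratic if $y_I^k=0$ for all large $k$. This is the case whenever infinitely many iterations use*

*(a) $Z_k\preceq\mathrm{Id}$, or*

*(b) Bertsekas' rule $r=g_{I_k}(y^k)$.*

**Proof.** By Theorem 3.1, $y^*$ is stationary. Write $g^*=g(y^*)$ and let $F$ be the complement of $I$. By strict complementarity, $g_I^*>0$ and $F=J^*$, so $g_F^*=0$.

Consider an iterate $y=y^k$ in a sufficiently small neighborhood of $y^*$. The neighborhood and all implied constants below are independent of $k$. Put

$$
e=y-y^*,\qquad u=(g^*)^Te=(g_I^*)^Ty_I,\qquad\tau=u+\|e\|^2.
$$

Since $g_I^*>0$ and $y_I=e_I\ge0$,

$$
\|y_I\|+\|e\|^2=O(\tau),\qquad\tau=O(\|y_I\|+\|e\|^2)=O(\|e\|).\tag{15}
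$$

Let $\hat e,\hat u,\hat\tau$ be the same quantities at the trial point $\hat y=y(1)$.

*The trial point.* For $i\in I$ we have $g_i>0$ and $y_i\le\min\{\epsilon,g_i,M_{ii}g_i\}$. Thus $y_i$ is the $i$th component of $y-[y-Mg]^+$, and so $y_i\le\epsilon_k$. For $i\in F\cap\mathcal Q$ we have $y_i>\omega(y)$, because $y_i^*>0=\omega(y^*)$. Hence $I_k=I$ and $h_I=y_I$.

Suppose $g_F\ne0$. By Lemma 3.2, the exact solution of (6) satisfies

$$
\|g_F+V_{FF}d_F\|=\delta_k\|d_F\|\le\delta_k\|g_F\|/c\le\eta_k\|g_F\|.
$$

So the computed solution, exact or not, passes the first test in (7). That test implies $\|g_F\|=O(\|d_F\|)$, and hence $g_F^Td_F\le(-c+O(\eta_k))\|d_F\|^2$. The second test is therefore passed too.

It follows that $g_F+V_{FF}d_F=O(\|e\|^2)$, which also holds when $g_F=0$. Substituting (10) gives

$$
V_{FF}(e_F+d_F)=-V_{FI}y_I+O(\|e\|^2)=O(\tau).
$$

Thus $y_F+d_F=y_F^*+O(\tau)$, and the projection leaves these coordinates unchanged. Using (12) for the other coordinates, we obtain

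$$
0\le\hat y_I\le(1-\xi)y_I,\qquad\hat u\le(1-\xi)u,\qquad\hat e=O(\tau).\tag{16}
$$

*The unit step.* Since $\hat y_F=y_F+d_F$, we have $\Delta(1)=g^T(e-\hat e)$. Apply (10) at $y$, and (11) at both $y$ and $\hat y$. By (15) and (16),

$$
\begin{aligned}
\Delta(1)&=u-\hat u+e^TVe+O(\|e\|\tau),\\
\theta(y)-\theta(\hat y)&=u-\hat u+\tfrac12e^TVe+O(\|e\|\tau).
\end{aligned}
$$

Here $u-\hat u\ge\xi u\ge0$. Also $e^TVe\ge c\|e\|^2-O(\|e\|\tau)$, by Lemma 3.2 and $e_I=O(\tau)$. The first line therefore gives $\Delta(1)\ge\frac12\min\{\xi,c\}\,\tau$. Comparing the two lines, we get

$$
\theta(y)-\theta(\hat y)\ge\big(\tfrac12-O(\|e\|)\big)\Delta(1)\ge\sigma\Delta(1).
$$

Hence $\alpha_k=1$ and $y^{k+1}=\hat y$.

*The contraction.* By (16),

$$
\hat\tau\le(1-\xi)\tau+O(\tau^2)\le(1-\xi/2)\tau.
$$

Since $\|e\|^2\le\tau$, there is $\bar\tau>0$ such that everything above applies to each iterate with $\tau\le\bar\tau$. Some iterate satisfies this bound, because $y^*$ is a limit point. By the contraction, all later iterates satisfy it, and $\tau$ tends to zero geometrically. This proves R-linear convergence. Estimate (14) is the relation $\hat e=O(\tau)$ combined with (15).

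Finally, take a large $k$ at which (a) or (b) holds, and let $i\in I$. In case (a), $r_i/z_i\ge r_i\ge h_i=y_i$. In case (b), $r_i/z_i\ge\xi g_i\ge y_i$. In both cases $y_I^{k+1}=0$, and by (16) these coordinates stay zero. $\square$

**Remark 3.** The implementation in [10] takes $z_i=V_{ii}$. By Lemma 2.2(i),

$$
V_{ii}=\langle A_i,W(A_i)\rangle\le\|A_i\|^2.
$$

The test problems in [10] constrain individual entries of $X$ and have $\|A_i\|\le1$, so (a) holds for them. For general data, (a) can be enforced by replacing $z_i$ with $\min\{z_i,1\}$. When $I(y^*)=\emptyset$, and in particular when $\mathcal Q=\emptyset$, neither (a) nor (b) is needed.

## 4. A counterexample for unrestricted scalings

We show that the term $\|y_I^k\|$ cannot be removed from (14), even for the choices $r=y_I$ and $z_i=V_{ii}$ made in [10].

**Example 1.** Let $n=2$, $p=q=1$, and

$$
G=\mathrm{Id},\qquad A_1=\operatorname{Diag}(1,0),\qquad A_2=\operatorname{Diag}(0,2),\qquad b=(1,0)^T.
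$$

For $y_1>-1$ and $y_2\ge0$,

$$
\theta(y)=1+\tfrac12y_1^2+2y_2+2y_2^2,\qquad g(y)=(y_1,\,2+4y_2)^T,\qquad V=\operatorname{Diag}(1,4).
$$

The solution is $y^*=0$, with $X^*=\mathrm{Id}$. Strict complementarity holds because $g_2(y^*)=2$. Condition (4) holds because $N=0$, $J^*=\{1\}$ and $A_1\ne0$.

Take $M=\mathrm{Id}$ and $y^0=(0,\epsilon)^T$. At $y=(0,t)^T$ with $0<t\le\epsilon$, we have

$$
\epsilon_k=t,\qquad I_k=\{2\},\qquad h=(0,t)^T,\qquad d=(0,-t/4)^T.
$$

Assumption 1 holds, with blocks $1/4$ on $I_k$ and $1$ on its complement. The unit step is accepted, since

$$
\theta(y)-\theta(y(1))=\tfrac12t+\tfrac78t^2\ge\sigma\big(\tfrac12t+t^2\big)=\sigma\Delta(1).
$$

Therefore $y^k=(0,(3/4)^k\epsilon)^T$ for all $k$. All hypotheses of [10, Theorem 3.3] hold and the active set is estimated correctly from the start, yet the convergence is only linear. The choice $r=h_I$ produces the same sequence.

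## References

[1] F. Alizadeh, J.-P. A. Haeberly, M. L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, SIAM J. Optim. 8 (1998) 746–768.

[2] D. P. Bertsekas, Projected Newton methods for optimization problems with simple constraints, SIAM J. Control Optim. 20 (1982) 221–246.

[3] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[4] S. Boyd, L. Xiao, Least-squares covariance matrix adjustment, SIAM J. Matrix Anal. Appl. 27 (2005) 532–546.

[5] Z. X. Chan, D. Sun, Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, SIAM J. Optim. 19 (2008) 370–396.

[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

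[8] F. Facchinei, Minimization of SC¹ functions and the Maratos effect, Oper. Res. Lett. 17 (1995) 131–137.

[9] Y. Gao, D. Sun, Calibrating least squares semidefinite programming with equality and inequality constraints, SIAM J. Matrix Anal. Appl. 31 (2009) 1432–1457.

[10] Q. Li, D. Li, A projected semismooth Newton method for problems of calibrating least squares covariance matrix, Oper. Res. Lett. 39 (2011) 103–108.

[11] J. Malick, A dual approach to semidefinite least-squares problems, SIAM J. Matrix Anal. Appl. 26 (2004) 272–284.

[12] H. Qi, D. Sun, A quadratically convergent Newton method for computing the nearest correlation matrix, SIAM J. Matrix Anal. Appl. 28 (2006) 360–385.

[13] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[14] O. Smee, F. Roosta, Inexact Newton-type methods for optimisation with nonnegativity constraints, arXiv:2405.12401, 2024.

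[15] D. Sun, J. Sun, Semismooth matrix-valued functions, Math. Oper. Res. 27 (2002) 150–169.

[16] H. Wu, Y. Xie, On the resolution of ℓ₁-norm minimization via a two-metric adaptive projection method, arXiv:2504.12260, 2025.

[17] X.-Y. Zhao, D. Sun, K.-C. Toh, A Newton-CG augmented Lagrangian method for semidefinite programming, SIAM J. Optim. 20 (2010) 1737–1765.
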